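# An Orthonormalization-Free Approach with Optimal Dimension-Free Convergence Rate for $\ell_m$-Norm Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $\ell_m$-norm maximization with orthogonality constraints is a model for sparse dictionary learning (SDL) and dual principal component pursuit (DPCP). Hu and Liu proved that their orthonormalization-free algorithm for this model converges at the rate $O(k^{-1/2})$. In this paper, we determine the optimal dimension-free rate of deterministic first-order methods for every $m>2$. It is $k^{-3/5}$ for $m\ge3$ and $k^{-2m/(3m+1)}$ for $2<m<3$. We first prove a one-sided curvature estimate that, for $m\le3$, is one full order stronger than the smoothness of the objective provides. Then, we use it to construct an orthonormalization-free algorithm with the stated rate. In particular, for $m=3$ the algorithm needs $O(\varepsilon^{-5/3})$ evaluations, whereas general functions of the same smoothness require $\Omega(\varepsilon^{-7/4})$. Finally, we construct data matrices that give a matching lower bound.

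**Keywords:** oracle complexity; orthogonality constraint; sparse dictionary learning; Stiefel manifold

## 1. Introduction

Given data $Y=[y_1,\dots,y_N]\in\mathbb R^{n\times N}$ and a real number $m>2$, we study

$$\min_{W\in\mathbb R^{n\times p}}\ f(W):=-\frac1m\|W^\top Y\|_m^m\qquad\text{s.t.}\quad W^\top W=I_p.\tag{1}$$

The feasible set is the Stiefel manifold $\mathcal S_{n,p}$. Zhai *et al.* [1] propose (1) with $m=4$ for SDL, and Shen *et al.* [2] treat other exponents. Their algorithms compute a polar decomposition in every iteration.

Hu and Liu [3] apply (1) with $p=1$ to DPCP and recommend $m=3$ on the basis of experiments. Their orthonormalization-free algorithm, PenNMF, moves against the residual

$$D(W)=\nabla f(W)-W\Phi(W^\top\nabla f(W))+\beta_0W\big((W^\top W)^2-I_p\big),\tag{2}$$

where $\Phi(M)=(M+M^\top)/2$. Let $m\in(2,4]$, $\beta_0=228m\|Y\|_{\rm F}^m$ and $\|W^{0\top}W^0-I_p\|_{\rm F}^2\le1/24$. For suitable stepsizes, their global convergence theorem ([3], Theorem 4) gives

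$$\min_{0\le i\le k}\|D(W^i)\|_{\rm F}=O(k^{-1/2}).\tag{3}$$

The same rate, that is, complexity $O(\varepsilon^{-2})$, is known for the landing algorithm [4,5] and a recent variant [6]. Xiao and Liu [7] introduce the exact penalty function ExPen, through which unconstrained methods can be applied to (1).

Faster methods rely on higher smoothness. Carmon *et al.* [8] obtain, up to a logarithm, complexity $\varepsilon^{-7/4}$ for Lipschitz Hessians and $\varepsilon^{-5/3}$ for Lipschitz third derivatives; see [9,10] for refinements and [11] for manifolds. Marumo and Takeda [12] obtain $\varepsilon^{-(4+3\nu)/(2+2\nu)}$ for $\nu$-Hölder Hessians. Recently, Zhou [13] improved the lower bounds of [14] and showed that the exponents $7/4$ and $5/3$ are optimal for their function classes. Randomized methods are studied in [15].

However, $f$ has no Lipschitz third derivative when $m<4$, and its Hessian is only $(m-2)$-Hölder when $m<3$. Moreover, the hard functions in [13,14] are not of the form (1). These results therefore do not determine the complexity of (1).

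### 1.1. Contribution

Let $\mu:=\min\{m,3\}$. We propose an accelerated orthonormalization-free algorithm, PenNMA, which improves the rate in (3) to $O(k^{-2\mu/(3\mu+1)})$ for all $m>2$ and all $n,p,N$ (Theorem 4 and Corollary 5). We also prove that no deterministic first-order algorithm has a better dimension-free guarantee, even if it uses orthonormalization (Theorem 6).

**Table 1.** Exponent of $1/\varepsilon$ in the complexity bounds.

| Range | PenNMF [3] | From [8,9,12], given the smoothness of $f$ | This paper (upper and lower bound) |
|---|---|---|---|
| $2<m<3$ | $2$ | $\frac{3m-2}{2m-2}>\frac74$ | $\frac{3m+1}{2m}<\frac74$ |
| $3\le m<4$ | $2$ | $7/4$ | $5/3$ |
| $m\ge4$ | $2$ (for $m=4$) | $5/3$ | $5/3$ |

For $m\ge4$, the exponent in the upper bound is that of [8], and our contribution is the lower bound within the class (1). For $m<4$, the improved exponent comes from the curvature estimate in Theorem 3.

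Several ingredients are taken from earlier work. The penalty function is that of [7]. Running an accelerated method until convexity fails, and then searching in both directions along a line, is the strategy of [8]. The momentum schedule is a variant of OGM-G [16] and FISTA-G [17]. The lower bound adapts the scalar chain of [14], the slowly revealed blocks of [13] and the resisting oracle of [18].

### 1.2. Notations and Terminologies

**Norms:** We write $\|\cdot\|_m$ for the entrywise norm, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. Distances are measured in $\|\cdot\|_{\rm F}$. We set $E(W)=W^\top W-I_p$ and $\sigma(t)=|t|^{m-2}t$, and $\mathcal P(W)$ is the polar factor of $W$. The positive constants $c,C$ depend only on $m$ and may change between lines.

**Optimality Condition:** On $\mathcal S_{n,p}$, let $\operatorname{grad}f(W)=\nabla f(W)-W\Phi(W^\top\nabla f(W))$. Its zeros are the first-order stationary points of (1). Given an initial point $W^0$, we call $W\in\mathcal S_{n,p}$ an *$\varepsilon$-solution* if

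$$\|\operatorname{grad}f(W)\|_{\rm F}\le\varepsilon,\qquad f(W)\le f(W^0)+\varepsilon.$$

The second condition excludes stationary points that are much worse than the initial point. An *oracle call* returns $f(W)$ and $\nabla f(W)$ at any $W\in\mathbb R^{n\times p}$.

## 2. Model Description

In this section, we describe the penalty model, relate it to (1) and state the curvature estimate.

### 2.1. Penalty Model

**Assumption 1.** *The point $W^0\in\mathcal S_{n,p}$ and the numbers $L,\Delta>0$ satisfy $f(W^0)-\min_{\mathcal S_{n,p}}f\le\Delta$, $\|Y^\top w\|_m^m\le L\|w\|^m$ for all $w\in\mathbb R^n$, and*

$$\|\nabla f(W)\|\le L\quad\text{on}\quad\mathcal L:=\{W\in\mathcal S_{n,p}:f(W)\le f(W^0)\}.$$

The choice $L=\|Y\|_{\rm F}^m$ is valid for all nonzero data; see Section 3.2. Following [7], we use

$$h(W):=f(\mathcal A(W))+\frac\beta4\|E(W)\|_{\rm F}^2,\qquad\mathcal A(W):=W\Big(I_p-\frac12E(W)\Big),\tag{4}$$

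with $\beta=m2^{m+1}L$. Writing $G=\nabla f(\mathcal A(W))$ and $E=E(W)$, we have

$$\nabla h(W)=G(I_p-\tfrac12E)-W\Phi(W^\top G)+\beta WE.\tag{5}$$

Thus one oracle call and a few matrix products give $h$ and $\nabla h$. On $\mathcal S_{n,p}$, they equal $f$ and $\operatorname{grad}f$.

### 2.2. Equivalence

Let $\Omega=\{W:\operatorname{dist}(W,\mathcal L)\le2/5,\ \|E(W)\|_{\rm F}\le1/2\}$. The next proposition restates the exactness of ExPen [7] with the constants that we need.

**Proposition 2.** *Under Assumption 1, every $W\in\Omega$ satisfies $\|E(\mathcal A(W))\|_{\rm F}\le1/4$, $\mathcal P(\mathcal A(W))=\mathcal P(W)$, and*

$$f(\mathcal P(W))\le h(\mathcal A(W))\le h(W),\qquad\|\operatorname{grad}f(\mathcal P(W))\|_{\rm F}+L\|E(W)\|_{\rm F}\le C\|\nabla h(W)\|_{\rm F}.$$

### 2.3. Curvature Estimate

For $m\le3$, Hölder continuity of the Hessian bounds the error of a second difference quotient at scale $R$ by $O(R^{m-2})$. The following theorem gains a factor $R$ on one side.

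**Theorem 3. (One-sided curvature estimate)** *Suppose Assumption 1 holds and $\operatorname{dist}(W,\mathcal L)\le1$. Then $\|\nabla^2h(W)\|\le CL$. Moreover, for $0<R\le1/80$ there is a probability measure $\pi$ on $[R,1/40]$ with $\int t\,d\pi\le CR$ such that, whenever $\|U\|_{\rm F}=1$,*

$$\nabla^2h(W)[U,U]\ge\int\frac{h(W+tU)+h(W-tU)-2h(W)}{t^2}\,d\pi(t)-CLR^{\mu-1}.\tag{6}$$

Both results are proved in Appendix A.

## 3. Algorithm

### 3.1. Global Convergence

PenNMA works in epochs. For an epoch of length $K$ with initial point $X_0$ and stepsize $\eta$, define

$$R=K^{-2/(\mu-1)},\qquad\delta=\frac{R^2}{8K^2},\qquad\phi(X)=\eta\big(h(X)-h(X_0)\big)+\frac{\|X-X_0\|_{\rm F}^2}{2K^2}.$$

The momentum parameters are given by $\alpha_{K-1}=1$ and

$$\alpha_{k-1}=\sqrt{\alpha_k^2+\alpha_k+1},\qquad\theta_k=\frac{\alpha_k}{\alpha_{k-1}+1}\in(0,1),\qquad k=K-1,\dots,0.$$

We call a pair $(Z,X)$ *violated* if $\phi(X)<\phi(Z)+\langle\nabla\phi(Z),X-Z\rangle$. For such a pair, $\operatorname{Search}(Z,X)$ is a minimizer of $h$ among the points

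$$Z\pm\min\Big\{\frac1{20},\,R\Big(\frac{K^2}{i^2}-1\Big)\Big\}\frac{X-Z}{\|X-Z\|_{\rm F}},\qquad i=1,\dots,K.\tag{7}$$

---
**Algorithm 1** $\operatorname{Epoch}(X_0,K)$.

1. Set $X_{-1}=X_0$. For $k=0,\dots,K-1$:
   - set $Z_k=X_k+\theta_k(X_k-X_{k-1})$ and $G_k=\nabla\phi(Z_k)$;
   - if $(Z_k,X_k)$ is violated, return the *descent point* $\operatorname{Search}(Z_k,X_k)$;
   - set $X_{k+1}=Z_k-G_k/\max\{1,\|G_k\|_{\rm F}/(2\sqrt\delta)\}$;
   - if $\phi(X_{k+1})\le-\delta$, return the descent point $X_{k+1}$.
2. If some $(Z_k,X_K)$ is violated, return the descent point $\operatorname{Search}(Z_k,X_K)$ for one such $k$.
3. Return the *certified point* $Z_{K-1}$.

---
**Algorithm 2** Accelerated Method for Solving (1). (PenNMA)

1. Set $X=W^0$ and $K=80$.
2. Repeat: compute $W=\operatorname{Epoch}(X,K)$. If $W$ is a descent point, set $X=\mathcal A(W)$. Otherwise, output $W$ and double $K$.

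---

**Theorem 4. (Global convergence)** *For every $m>2$ there is $c_0>0$ with the following property. Suppose Assumption 1 holds and $\eta=c_0/L$. For every $\varepsilon\in(0,L]$, within*

$$C\Big[\Big(\frac L\varepsilon\Big)^{\frac{\mu-1}{2\mu}}+\frac\Delta L\Big(\frac L\varepsilon\Big)^{\frac{3\mu+1}{2\mu}}\Big]\tag{8}$$

*oracle calls, PenNMA outputs a point $W$ such that $\|E(W)\|_{\rm F}\le\varepsilon/L$ and $\mathcal P(W)$ is an $\varepsilon$-solution. All later outputs have these properties too. In particular, every cluster point of the outputs is a first-order stationary point of (1).*

The next corollary compares directly with (3). It uses the same residual and admits all the initial points allowed in [3].

**Corollary 5.** *Let $L=\|Y\|_{\rm F}^m$, $\eta=c_0/L$ and $\|E(W^0)\|_{\rm F}\le1/4$. For $k\ge C$, the latest output $W$ after $k$ oracle calls satisfies*

$$\|D(W)\|_{\rm F}\le C\|Y\|_{\rm F}^m\,k^{-\frac{2\mu}{3\mu+1}}.$$

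The proofs are presented in Appendix B.

### 3.2. Some Practical Settings

PenNMA needs neither $\Delta$ nor $\varepsilon$ as input. For $\|W\|\le1$, we have

$$\|\nabla f(W)\|_{\rm F}\le\|Y\|\Big(\sum_i\|W^\top y_i\|^{2m-2}\Big)^{1/2}\le\|Y\|\Big(\sum_i\|y_i\|^{2m-2}\Big)^{1/2}\le\|Y\|_{\rm F}^m.$$

Applied to one column, this also bounds $\|Y^\top w\|_m^m=-w^\top\nabla f(w)$ for unit $w$. Hence either of the last two expressions is a valid $L$. As in [3], a polar decomposition is needed only once, as a postprocess, if exact feasibility is required.

## 4. Worst-Case Examples

In this section, we show that (8) is sharp. A deterministic first-order algorithm may be given $m,n,p,W^0,L,\Delta$ and $\varepsilon$. It accesses $Y$ only through oracle calls, and its other computations are unrestricted.

**Theorem 6. (Optimality)** *For every $m>2$ there is $c>0$ with the following property. If $0<\Delta\le L$ and $0<\varepsilon\le c\Delta$, then there are $n,p$ and $W^0\in\mathcal S_{n,p}$ such that every deterministic first-order algorithm using at most*

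$$c\,\frac\Delta L\Big(\frac L\varepsilon\Big)^{\frac{3\mu+1}{2\mu}}$$

*oracle calls fails to return an $\varepsilon$-solution for some $Y$ satisfying Assumption 1.*

In this range the second term of (8) dominates, so the two bounds agree up to a factor depending only on $m$.

In our examples, each column of $W$ stays near its own block of coordinates. The orthogonality constraints couple neighboring columns, so a small force on one column displaces all of them. An algorithm can discover the directions of these displacements only a few coordinates at a time. The construction is presented in Appendix C.

## 5. Conclusions

We have improved the rate $k^{-1/2}$ of [3] to $k^{-2\mu/(3\mu+1)}$ without orthonormalization, and shown that this is the optimal dimension-free rate for deterministic first-order methods. The upper bound holds for every $p$, including DPCP. In the lower bound, $n,p,N$ grow as $\varepsilon$ decreases, so optimality for a fixed $p$ is not settled here. The constants have not been optimized, and we make no claim about numerical performance.

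## Appendix A. Proof for Proposition 2 and Theorem 3

Let $\mathcal C$ be the cone of functions $F(w)=\frac1m\int|y^\top w|^m\,d\nu(y)$, where $\nu$ is a positive measure with finite $m$-th moment. The function $-f(W)$ is the sum of one such $F$ over the columns of $W$.

**Lemma A1.** *If $F\in\mathcal C$ and $mF(w)\le L\|w\|^m$ for all $w$, then $\|\nabla^2F(w)\|\le(m-1)L\|w\|^{m-2}$. Moreover, $\|\nabla^2F(w)-\nabla^2F(w')\|\le CL\|w-w'\|^{\mu-2}$ when $\|w\|,\|w'\|$ are bounded by a constant.*

**Proof.** We have $\nabla^2F(w)=(m-1)\int|y^\top w|^{m-2}yy^\top d\nu$. Hölder's inequality gives $\int\prod_i|y^\top w_i|^{q_i}d\nu\le L\prod_i\|w_i\|^{q_i}$ for $q_i\ge0$ with sum $m$. This proves the first claim. For the second, bound $\big||a|^{m-2}-|b|^{m-2}\big|$ by $|a-b|^{m-2}$ if $m\le3$, and by $C(|a|^{m-3}+|b|^{m-3})|a-b|$ otherwise. □

**Proof of Proposition 2.** Let $E=E(W)$ and $W'=\mathcal A(W)$. Then $E(W')=-\frac34E^2+\frac14E^3$, so $\|W'\|\le1$ and $\|E(W')\|_*\le\frac78\|E\|_{\rm F}^2$. The map $\mathcal A$ preserves the polar factor, and $\|W-\mathcal P(W)\|_{\rm F}\le\frac35\|E\|_{\rm F}$. Hence the points $\mathcal A^j(W)$ converge to $\mathcal P(W)$ and stay within distance $1$ of $\mathcal L$. In that region, Lemma A1 gives $\|\nabla f\|\le L+(m-1)2^{m-2}L\le\beta/8$.

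By concavity of $f$,

$$h(W')-h(W)\le\frac\beta{16}\|E(W')\|_*-\frac\beta4\Big(1-\frac{49}{256}\Big)\|E\|_{\rm F}^2\le0.$$

Iterating gives $f(\mathcal P(W))\le h(W')$. Next, (5) yields, as in ([7], Lemma 2.10),

$$\langle\nabla h(W),WE\rangle=\big\langle E^2,\ \beta(I_p+E)-\tfrac32\Phi(W^\top G)\big\rangle\ge\frac\beta4\|E\|_{\rm F}^2.$$

Thus $L\|E\|_{\rm F}\le C\|\nabla h(W)\|_{\rm F}$. By (5) and Lemma A1, $\nabla h$ is $CL$-Lipschitz on the segment from $W$ to $\mathcal P(W)$, which gives the remaining bound. □

For $m<3$, the gain in Theorem 3 comes from the function

$$\Upsilon(s):=\frac1m\int_{-1}^1\Big(|s-t|^m-|t|^m-\frac{m(m-1)}2|t|^{m-2}s^2\Big)dt.$$

It is even, $\Upsilon(0)=0$, and

$$\Upsilon''(s)=\sigma(1+s)+\sigma(1-s)-2.\tag{A1}$$

The right side vanishes at $0$ and is strictly increasing for $s>0$. Therefore $\Upsilon\ge0$.

**Lemma A2.** *Let $2<m<3$, $a,b\in\mathbb R$ and $R>0$. Then*

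$$\int_R^\infty\frac{|a+tb|^m+|a-tb|^m-2|a|^m-m(m-1)|a|^{m-2}b^2t^2}{t^{m+2}}\,dt\ge0,$$

$$\int_0^\infty\frac{|\sigma(a+tb)+\sigma(a-tb)-2\sigma(a)|}{t^m}\,dt\le C|b|^{m-1}.$$

**Proof.** Both claims are clear if $ab=0$. Otherwise, the substitution $t=R/u$ shows that the first integral equals $mR^{-m-1}|a|^m\Upsilon(Rb/a)$. By scaling, the second equals $|b|^{m-1}$ times its value at $a=b=1$. That value is finite, since the integrand is $O(t^{2-m})$ at zero and $O(t^{-2})$ at infinity. □

**Proof of Theorem 3.** Expand $\mathcal A(W+tU)=A_0+tA_1+t^2A_2+t^3A_3$. Then

$$\operatorname{dist}(A_0,\mathcal L)+\|A_1\|_{\rm F}+\|A_2\|_*+\|A_3\|_*\le C,$$

and Lemma A1 gives $\|\nabla f(A_0)\|\le CL$. Put

$$g(t)=h(W+tU),\qquad g_1(t)=-f(A_0+tA_1),\qquad g_2(t)=-\langle\nabla f(A_0+tA_1),A_2\rangle.$$

The second derivative of $-f(\mathcal A(W+tU))$ at zero is $g_1''(0)+2g_2(0)$. The penalty term is a quartic in $t$ with coefficients of size at most $CL$. Hence $|g''(0)|\le CL$.

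Write $\mathcal E_t[g]=g(t)+g(-t)-2g(0)-t^2g''(0)$. Convexity of $-f$ gives

$$-f(\mathcal A(W+tU))\ge g_1(t)+t^2g_2(t)-t^3\langle\nabla f(A_0+tA_1),A_3\rangle.$$

Add the same inequality for $-t$ and use Lemma A1. For $0<t\le1/40$, we obtain

$$\mathcal E_t[g]\le-\mathcal E_t[g_1]+t^2d(t)+CLt^4,\qquad d(t):=|g_2(t)+g_2(-t)-2g_2(0)|.\tag{A2}$$

If $m\ge3$, then $g_1''$ is convex, so $\mathcal E_t[g_1]\ge0$. Also $d(t)\le CLt^2$ by Lemma A1. Thus (6) holds with $\pi$ the point mass at $R$.

If $m<3$, apply Lemma A2 to the entries of $Y^\top A_0$ and $Y^\top A_1$. Together with Hölder's inequality in each column, it gives

$$\int_R^\infty\frac{\mathcal E_t[g_1]}{t^{m+2}}dt\ge0,\qquad\int_0^\infty\frac{d(t)}{t^m}dt\le C\sum_{i,j}|(Y^\top A_1)_{ij}|^{m-1}|(Y^\top A_2)_{ij}|\le CL.$$

Since $0\le g_1''(t)\le CL(1+|t|)^{m-2}$, the range $t\ge1/40$ contributes at most $CL$ to the first integral. Therefore (A2) implies $\int_R^{1/40}\mathcal E_t[g]t^{-m-2}dt\le CL$. Let $\pi$ have density proportional to $t^{-m}$ on $[R,1/40]$. Its normalizing constant is at least $cR^{1-m}$, which proves (6). Finally, $m>2$ gives $\int t\,d\pi\le CR$. □

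## Appendix B. Proof for Theorem 4 and Corollary 5

We first analyze one epoch with $K\ge80$, $\|E(X_0)\|_{\rm F}\le1/4$ and $\mathcal P(X_0)\in\mathcal L$. Note that $K^{-2}\le R\le1/K$. The ball of radius $1/10$ around $X_0$ lies in $\Omega$. For small $c_0$, Theorem 3 gives $\|\nabla^2\phi\|\le1$ on this ball. In this appendix, unmarked norms of matrices are Frobenius norms, and $V_k=X_k-X_{k-1}$.

**Lemma A3.** *If the epoch generates $X_k$ without returning it, then $\phi(X_k)+\frac12\|V_k\|^2\le0$ and $\|X_k-X_0\|\le R/2$. If also $k<K$, then $\phi(Z_k)\le\delta$ and $\|Z_k-X_0\|\le R/2$. If the epoch continues past $X_{k+1}$, then $X_{k+1}=Z_k-G_k$ and*

$$\phi(X_{k+1})-\phi(X_k)\le\tfrac12\theta_k^2\|V_k\|^2-\tfrac12\|V_{k+1}\|^2.\tag{A3}$$

**Proof.** The first inequality holds for $k=0$; suppose it holds up to $k$. As $\phi(X_i)>-\delta$ for $i\le k$, we have $\|V_i\|\le\sqrt{2\delta}=R/(2K)$, which gives the distance bounds. Concavity of $\phi-\frac12\|\cdot\|^2$ on $[X_{k-1},Z_k]$ gives

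$$\phi(Z_k)\le(1+\theta_k)\big(\phi(X_k)+\tfrac12\theta_k\|V_k\|^2\big)-\theta_k\phi(X_{k-1})\le\delta.$$

If $\|G_k\|>2\sqrt\delta$, then $\phi(X_{k+1})\le\phi(Z_k)-2\delta\le-\delta$ and the epoch ends. Otherwise $\phi(X_{k+1})\le\phi(Z_k)-\frac12\|G_k\|^2$ and $V_{k+1}=\theta_kV_k-G_k$. When $(Z_k,X_k)$ is not violated, these relations give (A3), which completes the induction. □

In particular, all points used by the epoch lie in the ball above.

**Lemma A4.** *A certified point $W$ satisfies $\eta\|\nabla h(W)\|\le6R/K^2$.*

**Proof.** As no pair $(Z_k,X_K)$ is violated,

$$\phi(X_{k+1})-\phi(X_K)\le\langle G_k,X_{k+1}-X_K\rangle+\tfrac12\|G_k\|^2.\tag{A4}$$

For $k=K-1$, this remains true after adding $\frac12\|G_{K-1}\|^2$ to the left side. Define $t_0=1$, $s_k=t_k/\alpha_k$ and $t_{k+1}=t_k+s_k$. The recursion for $\alpha_k$ gives $s_{K-1}=t_{K-1}=t_K/2$ and

$$s_k\theta_k=s_{k-1},\qquad t_{k+1}\theta_k^2=t_{k-1}-s_{k-1}\qquad(1\le k<K).$$

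Since $G_k=\theta_kV_k-V_{k+1}$ and $V_0=0$, we have $\sum_{i\le k}s_iG_i=-s_kV_{k+1}$. Hence

$$\sum_{k=0}^{K-1}s_k\langle G_k,X_{k+1}-X_K\rangle=\sum_{k=1}^{K-1}s_{k-1}\langle V_k,V_{k+1}\rangle.$$

Sum (A3) with weights $t_k$ and (A4) with weights $s_k$. The last display cancels the cross terms of $\frac12\sum s_k\|G_k\|^2$, and the coefficient of each $\|V_k\|^2$ with $k\ge1$ is zero. What remains is $\phi(X_K)+\frac14t_K\|G_{K-1}\|^2\le0$.

Next, $\alpha_{k-1}\ge\alpha_k+\frac12$ and $(\alpha_{k-1}/\alpha_k)^2\le(1+\alpha_k^{-1})(1+\alpha_k^{-2})$. Taking products gives

$$K^2/4\le\alpha_{-1}^2\le t_K\exp\Big(4\sum_{j\ge2}j^{-2}\Big)\le14t_K.$$

Thus $\|G_{K-1}\|^2\le224\delta/K^2=28R^2/K^4$. The quadratic term of $\phi$ contributes at most $R/(2K^2)$ to the gradient. □

**Lemma A5.** *If $c_0$ is small enough, a descent point $W$ satisfies $\eta(h(W)-h(X_0))\le-\delta$.*

**Proof.** Only $W=\operatorname{Search}(Z,X)$ needs an argument. Let $s=\|X-Z\|\le R$ and

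$$g(t)=\eta\big(h(Z+t(X-Z)/s)-h(X_0)\big).$$

Lemma A3 gives $g(0),g(s)\le\delta$. Since the pair is violated, $\gamma:=-\min_{[0,s]}g''>K^{-2}$. Also, $g\le\delta+\gamma R^2/8$ on $[0,s]$.

Suppose that $g>-\delta$ on the grid (7). This grid contains $0$ and $\pm1/20$. The gap from a grid point $t$ to the next one away from zero is at most $(6R/K)(1+|t|/R)^{3/2}$. As $|g''|\le Cc_0$, linear interpolation gives

$$g(t)\ge-\delta-Cc_0(R/K)^2(1+|t|/R)^3\qquad(|t|\le1/20).$$

Apply (6) at a point of $[0,s]$ where $g''=-\gamma$. Since $R^{\mu-1}=K^{-2}$,

$$\gamma\le\int\frac{4\delta+\gamma R^2/4+Cc_0t^3/(RK^2)}{t^2}\,d\pi+\frac{Cc_0}{K^2}\le\frac\gamma4+\frac{1/2+Cc_0}{K^2}.$$

For small $c_0$, this contradicts $\gamma>K^{-2}$. □

**Proof of Theorem 4.** By Proposition 2, Lemma A5 and induction, every epoch starts at a point $X$ with $\|E(X)\|\le1/4$, $\mathcal P(X)\in\mathcal L$ and $\min_{\mathcal S_{n,p}}f\le h(X)\le f(W^0)$. For each $K$ there are therefore at most $1+\eta\Delta/\delta$ epochs, each using $O(K)$ calls. Summing over the doubling values of $K$, the output for length $K$ is produced within

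$$C\big(K+(\Delta/L)K^{(3\mu+1)/(\mu-1)}\big)$$

calls. By Lemmas A3 and A4, both $\|\nabla h(W)\|$ and $h(W)-f(W^0)$ are at most $CLK^{-2\mu/(\mu-1)}$ at this output. Proposition 2 gives the conclusions as soon as $K\ge C(L/\varepsilon)^{(\mu-1)/(2\mu)}$. □

**Proof of Corollary 5.** Here $\|\nabla f\|\le L$ on all of $\mathcal S_{n,p}$. The preceding proofs thus apply with $\mathcal L=\mathcal S_{n,p}$, with $h(W^0)$ in place of $f(W^0)$, and with $\Delta=\beta/64+L/m$. The residual (2) equals $\operatorname{grad}f$ at $\mathcal P(W)$ and is $CL$-Lipschitz between $W$ and $\mathcal P(W)$. Hence $\|D(W)\|\le C\varepsilon$, and it remains to invert (8). □

## Appendix C. Proof for Theorem 6

The symbols introduced in this appendix are local to it, and $|\cdot|$ denotes the Euclidean norm. By scaling, assume $L=1$. For small $\zeta,r>0$, set

$$\lambda=r^{(\mu-1)/2},\qquad M=\lfloor\zeta/\lambda\rfloor,\qquad p=\lfloor\zeta\Delta/(\lambda^2r^2)\rfloor,$$

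and assume $\lambda^2r\le\zeta\Delta$, so that $p\ge\lfloor1/r\rfloor$. Constants do not depend on $\zeta$ or $r$. We write $o(1)$ for quantities that tend to zero, uniformly in all other data, when first $r\to0$ and then $\zeta\to0$. All statements hold for sufficiently small $\zeta$ and $r\le r_0(\zeta)$.

### Appendix C.1. One Block

A block is a vector $v=(z,x)$ with $x=(a,x_1,\dots,x_M,b)$. Let $e,e_a,e_b$ be the unit vectors of the coordinates $z,a,b$. Define $u=(1,M^{-1/2},\dots,M^{-1/2},1)$ and the symmetric tridiagonal matrix $B$ by

$$8x^\top Bx=(a/\sqrt M-x_1)^2+\sum_{i<M}(x_i-x_{i+1})^2+(x_M-b/\sqrt M)^2.$$

Then $0\preceq B\preceq I/2$, $Bu=0$, $|u|^2=3$ and $|Be_a|+|Be_b|=o(1)$. Telescoping and the Cauchy–Schwarz inequality give

$$|x-au|^2\le32M^2x^\top Bx,\qquad\text{and hence}\qquad|x-au|\le32M^2|Bx|.\tag{A5}$$

Let $J(z,q)=\mathbb E|z+g\sqrt{q/(m-1)}|^m$, with $g$ standard normal. Gaussian integration by parts gives $\partial_qJ=\frac m2\mathbb E|z+g\sqrt{q/(m-1)}|^{m-2}$, so $\partial_qJ^{2/m}<1$ for $q>0$ by Jensen's inequality. Together with a Taylor expansion, this shows

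$$J(z,q)<(z^2+q)^{m/2}\quad(q>0),\qquad\partial_qJ(1,q)=\frac m2+\frac{m(m-2)(m-3)}{4(m-1)}q+O(q^2).\tag{A6}$$

The inequality is a strict special case of Nelson's hypercontractivity [19].

Next, put

$$\Pi(z,a)=|z+2a|^m+2|z-a|^m,\qquad\Theta(s)=\frac{\Pi(1,s)-3-3m(m-1)s^2}m.$$

Near zero, $\Theta$ is smooth and equals $(m-1)(m-2)s^3+O(s^4)$.

For $m<3$, (A1) shows that $\Upsilon'(s)$ has the sign of $s$ and is of order $s^3$ at zero, and that $s\Upsilon'(s)\sim2|s|^m$ at infinity. We can therefore fix $\tau>0$ so small that $\bar\Upsilon=\Upsilon-\tau\Theta$ satisfies, for some $s_*>0$,

$$\bar\Upsilon'<0\ \text{ on }(-\infty,0)\cup(0,s_*),\qquad\min\{\bar\Upsilon(s),\,s\bar\Upsilon'(s)-\bar\Upsilon(s)\}\ge c|s|^m-C.\tag{A7}$$

Indeed, $\Theta'(s)\ge cs^2$ on a fixed neighborhood of zero, and $|\Theta'|\le C|\Upsilon'|$ outside it.

Let $\kappa>0$ be a small constant if $m<3$, and let $\kappa=0$ otherwise. Define

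$$H(z,a)=\begin{cases}r\,\Pi(z,a),&m\ge3,\\[2pt]\kappa\displaystyle\int_{r\le|t|\le1}|a-tz|^mdt+\kappa\tau r\,\Pi(rz,a),&m<3.\end{cases}$$

We have $\partial_aH(z,0)=0$ for all $z$. Write $H(1,a)=h_0+\frac m2h_2a^2+m\tilde H(a)$, where $0\le h_0,h_2\le C(\kappa+r)$ and

$$\tilde H(a)=r\Theta(a)\quad(m\ge3),\qquad\tilde H(a)=\kappa\Upsilon(a)-\kappa r^{m+1}\bar\Upsilon(a/r)\quad(m<3).$$

Define the tridiagonal matrix $\Sigma\succ0$ by $(1-h_0)\Sigma=I-B-4\lambda^2I-h_2e_ae_a^\top$, and set

$$\Psi(z,x)=\frac{(1-h_0)J(z,x^\top\Sigma x)+H(z,a)}m,\qquad P(x)=\frac1m-\frac{\Psi(1,x)}{(1+|x|^2)^{m/2}}.$$

Each term of $\Psi$ is a positive mixture of $m$-th absolute powers of linear forms, so $\Psi\in\mathcal C$. Moreover, the derivative of $\Psi$ in a coordinate of $x$ vanishes whenever that coordinate and its neighbors vanish.

**Lemma A6.** *There are $\kappa$ as above, $\rho_0\in(0,1/4]$, $s_*>0$ and a continuous function $\omega$ that is negative on $(-\infty,0)\cup(0,s_*)$, all depending only on $m$, such that:*

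*(a) $\Psi(e)=1/m$, $\nabla\Psi(e)=e$ and $\nabla^2\Psi(e)=\operatorname{diag}(m-1,\,I-B-4\lambda^2I)$.*

*(b) $m\Psi(v)\le(1+C\lambda^2r^2)|v|^m$ for all $v$, and $m\Psi(v)\le(1-c)|v|^m$ if $|x|\ge\rho_0|z|$.*

*(c) For each fixed $A\ge1$ and $|x|\le\rho_0$, with $c$ independent of $A$,*
$$\min\{P(x),\langle x,\nabla P(x)\rangle\}\ge c|x|^4+A\lambda^2|x|^2-C_A\lambda^2r^2.$$

*(d) If $|x|\le Cr$ and $|\nabla P(x)|\le C\lambda^2r$, then $|x-au|=o(r)$ and, with $s=a/r$,*
$$\langle u,\nabla P(x)\rangle=\lambda^2r\big(12s+\omega(s)+o(1)\big).$$

**Proof.** Let $\bar P(x)=(1+|x|^2)^{m/2}P(x)$. By (A6),

$$\bar P(x)=\tfrac12x^\top(B+4\lambda^2I)x+Q(x)+\begin{cases}-r\Theta(a),&m\ge3,\\\kappa\lambda^2r^2\bar\Upsilon(a/r),&m<3,\end{cases}\tag{A8}$$

where, for $|x|\le1/4$,

$$Q(x)=\frac{m-2}8\Big(|x|^4-\frac{m-3}{m-1}\big(x^\top(I-B)x\big)^2\Big)+O\big((\kappa+r)|x|^4+|x|^6\big).$$

The gradient of the remainder is $O((\kappa+r)|x|^3+|x|^5)$. This expansion and homogeneity give (a). The leading quartic form is at least $c|x|^4$. We can thus choose $\rho_0$, with $m\rho_0^2\le1/2$, such that both $Q$ and $\langle x,\nabla Q\rangle-Q$ are at least $c|x|^4$ on $|x|\le\rho_0$, for all small $\kappa$.

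For unit $v$, we have $m\Psi(v)\le J(z,|x|^2)+C(\kappa+r)$. By (A6) and compactness in $(z,|x|)$, we can now fix $\kappa$ so that the second part of (b) holds.

For (c), we claim that $\bar P$ satisfies the stated lower bound and that $\langle x,\nabla\bar P\rangle\ge\bar P-C\lambda^2r^2$. If $m\ge3$, then $\lambda=r$, and both claims follow from (A8) by Young's inequality. If $m<3$, they follow from (A7), (A8) and

$$\lambda^2|x|^2\le6\lambda^2a^2+64\zeta^2x^\top Bx,$$

which is a consequence of (A5). The identity

$$\nabla P=(1+|x|^2)^{-m/2}\Big(\nabla\bar P-\frac{m\bar P\,x}{1+|x|^2}\Big)$$

now gives (c). The first part of (b) follows from (c) and the second part of (b).

Under the hypotheses of (d), we have $\nabla\bar P=Bx+O(\lambda^2r)$ and $|\bar P|\le Cr(|Bx|+\lambda^2r)$. Hence $|Bx|\le C\lambda^2r$, and (A5) gives $|x-au|\le C\zeta^2r$. Differentiating (A8) along $u$ and using $Bu=0$ proves (d), with

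$$\omega(s)=\frac{9(m-2)}{m-1}s^3-3(m-1)(m-2)s^2\quad(m\ge3),\qquad\omega=\kappa\bar\Upsilon'\quad(m<3).$$

In the second case, $\nabla Q=O(r^3)=o(\lambda^2r)$ does not contribute. □

By (b) and Lemma A1, $\|\nabla^2\Psi(v)\|\le C|v|^{m-2}$, and $\nabla^2\Psi$ is continuous on bounded sets uniformly in $\zeta$ and $r$.

### Appendix C.2. Coupling the Blocks

Split $w\in\mathbb R^n$ into blocks $w_i$, $i\in\mathbb Z/p\mathbb Z$, and any number of unused coordinates. Let $\Gamma$ be the symmetric matrix whose only nonzero blocks are

$$\Gamma_{i,i+1}=\Gamma_{i+1,i}^\top=\lambda(ee^\top-e_be_a^\top).$$

Define

$$F(w)=\sum_i\Psi\big(((I+\Gamma)w)_i\big)+\frac{\lambda^2r}m|(e+e_a)^\top w_0|^m.\tag{A9}$$

Then $F\in\mathcal C$, and $mF\le1+o(1)$ on the unit sphere. Let $\mathcal F(W)$ be the sum of $F$ over the columns of $W$. We call the last term of (A9) the *seed*. On $\mathcal S_{n,p}$, it contributes $O(\lambda^2r)$ to $\mathcal F$ and, in Frobenius norm, to $\nabla\mathcal F$.

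Write $W_{ij}$ for block $i$ of column $j$. Let $W_d$ keep only the blocks $W_{jj}$, and let $W_o=W-W_d$. For $p\times p$ matrices, these subscripts denote the diagonal and off-diagonal parts. Let $W^0$ have $W^0_{jj}=e$ and $W^0_o=0$, and put $Z=W-W^0$, with columns $Z_j$.

Let $S$ be the adjacency matrix of the $p$-cycle, $V=(I+\Gamma)W$ and $G_{ij}=\nabla\Psi(V_{ij})$, with $G$ zero in the unused rows. Without the seed, the gradient of $\mathcal F$ is $(I+\Gamma)G$. At $W^0$,

$$V^0=W^0(I+\lambda S),\qquad G^0=W^0(I+\lambda^{m-1}S),\qquad(I+\Gamma)G^0=W^0\Lambda^0,\tag{A10}$$

where $\Lambda^0=(I+\lambda S)(I+\lambda^{m-1}S)$ is symmetric.

**Lemma A7.** *On $\mathcal S_{n,p}$, $\mathcal F\le\mathcal F(W^0)+C\zeta\Delta$. If $W\in\mathcal S_{n,p}$ and $\mathcal F(W)\ge\mathcal F(W^0)-\zeta$, then after a signed permutation of its columns,*

$$\|W_o\|_{\rm F}+\|Z\|+\|\nabla\mathcal F(W)-W^0\|=o(1).$$

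**Proof.** First consider the uncoupled function $\mathcal F_0(W)=\sum_{i,j}\Psi(W_{ij})$. Call a column $w$ *good* if it has a block $(z,x)$ of squared norm $q\ge3/4$ with $|x|\le\rho_0|z|$. Then $z^2>1/2$, so different good columns have different such blocks. Move each good column to the position of its block and make $z$ positive. Place the other columns arbitrarily.

For a column that is not good, Lemma A6(b) gives $\frac1m-\sum_i\Psi(w_i)\ge c$. For a good column, $q^{m/2}+(1-q)^{m/2}\le1-c(1-q)$, so

$$\frac1m-\sum_i\Psi(w_i)\ge c(1-q)+q^{m/2}P(x/z)-C\lambda^2r^2.$$

Its displacement satisfies $|Z_j|^2=2-2z\le2(|x/z|^2+1-q)$. By Lemma A6(c), for each fixed $A$,

$$\mathcal F_0(W)-\mathcal F_0(W^0)\le-c\|W_o\|_{\rm F}^2-c\sum_j|Z_j|^4-A\lambda^2\|Z\|_{\rm F}^2+C_A\zeta\Delta.\tag{A11}$$

We now restore the coupling. Put $\mathcal B(v;d)=\Psi(v+d)-\Psi(v)-\langle\nabla\Psi(v),d\rangle$. From (A10) and $W^{0\top}Z+Z^\top W^0=-Z^\top Z$,

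$$\mathcal F(W)-\mathcal F(W^0)=-\tfrac12\operatorname{tr}(Z\Lambda^0Z^\top)+\sum_{i,j}\mathcal B\big(V^0_{ij};Z_{ij}+(\Gamma Z)_{ij}\big)+O(\lambda^2r).$$

The same formula holds for $\mathcal F_0$ with $\Gamma=0$, $\Lambda^0=I$ and $V^0=W^0$. We compare the two using the following facts.

- $\operatorname{tr}(Z(\Lambda^0-I)Z^\top)=2\lambda^m\|Z_d\|_{\rm F}^2+O(\lambda\|W_o\|_{\rm F}\|Z\|_{\rm F})$.
- $|\mathcal B(v;d+d')-\mathcal B(v;d)|\le C|d'|(|d|+|d'|)$ for bounded arguments.
- $V^0_{jj}=e$ and $(\Gamma Z)_{jj}=(\Gamma W_o)_{jj}$.
- For $i\ne j$, $|V^0_{ij}|\le\lambda$, so $\mathcal B(V^0_{ij};d)-\mathcal B(0;d)=o(1)|d|^2$.

The two increments therefore differ by at most

$$o(1)\|W_o\|_{\rm F}^2+C\lambda\|W_o\|_{\rm F}\|Z\|_{\rm F}+C\lambda^2\|Z\|_{\rm F}^2+C\zeta\Delta.$$

Taking $A$ in (A11) to be a large constant and using Young's inequality, we obtain

$$\mathcal F(W)-\mathcal F(W^0)\le-c\|W_o\|_{\rm F}^2-c\sum_j|Z_j|^4-\lambda^2\|Z\|_{\rm F}^2+C\zeta\Delta.$$

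This proves the first claim. If the left side is at least $-\zeta$, then $\|W_o\|_{\rm F}$, $\max_j|Z_j|$ and $\lambda\|Z\|_{\rm F}$ are $o(1)$. Hence, for both $Z$ and $G-G^0$, the diagonal blocks are uniformly $o(1)$ and the off-diagonal part has Frobenius norm $o(1)$. The spectral bounds follow. □

The next lemma reduces stationarity to a scalar recursion.

**Lemma A8.** *Let $W$ be as in the second part of Lemma A7, and suppose $\|\operatorname{grad}\mathcal F(W)\|_{\rm F}\le\zeta\lambda^2r$. Write $W_{jj}=z_j(1,\xi_j)$, and let $a_j,b_j$ be the end coordinates of $\xi_j$. Then $s_j=a_j/r$ satisfies $|s_j|\le C$ and*

$$2(s_{j+1}-2s_j+s_{j-1})=\omega(s_j)-\mathbf 1_{j=0}+o(1).\tag{A12}$$

**Proof.** Let $\Lambda=\Phi(W^\top\nabla\mathcal F(W))$ and $\Lambda'=\Lambda-\Lambda^0$. Then $\|\Lambda'\|=o(1)$ by Lemma A7.

For an $n\times p$ matrix, let $\|\cdot\|_\diamond$ be the maximum of its column norms and the Frobenius norms of its $p$ block rows. For a $p\times p$ matrix, use its columns and rows. Left multiplication by $\Gamma$ and right multiplication by $S$ have norms at most $2\lambda$ and $2$, respectively. Set

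$$\rho=r+\max_j|Z_{jj}|=o(1),\qquad\chi=\lambda\rho+\|W_o\|_\diamond+\|\Lambda'_o\|_\diamond,$$

and write $\approx$ for equality up to $o(\chi)$ in $\|\cdot\|_\diamond$. Let $X$ be block diagonal with $X_{jj}=(0,z_j\xi_j)$. Since $z_j-1=-|Z_j|^2/2$, we have $\lambda Z_d\approx\lambda X$.

*Off-diagonal blocks.* The seed and $\operatorname{grad}\mathcal F$ have size $O(\lambda^2r)=o(\chi)$. By (A10),

$$(I+\Gamma)(G-G^0)\approx W\Lambda'+Z\Lambda^0.\tag{A13}$$

The off-diagonal blocks of $V$ and $V^0$ are $o(1)$, so $\nabla^2\Psi=o(1)$ between them. As $\|(V-V^0)_o\|_\diamond\le C\chi$, it follows that $(G-G^0)_o\approx0$. Furthermore,

$$(G-G^0)_{jj}=\nabla^2\Psi(e)Z_{jj}+o(\rho)+O(\lambda\chi).$$

The matrix $\Gamma$ reads only the coordinates $z,a,b$, and $\nabla^2\Psi(e)$ fixes $e_a,e_b$ up to $o(1)$. Thus the off-diagonal part of the left side of (A13) is $\approx\Gamma X$.

On the right side, the block rows of $W_o\Lambda'_o$ are bounded by $\|W_o\|_\diamond\|\Lambda'_o\|$, and its columns by $\|W_o\|\|\Lambda'_o\|_\diamond$. Hence $W_o\Lambda'_o\approx0$. Similarly,

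$$W_o\Lambda'_d\approx0,\qquad Z_d\Lambda'_o\approx0,\qquad W_o\Lambda^0\approx W_o,\qquad Z_d\Lambda^0_o\approx\lambda XS.$$

Therefore

$$W_o+W^0\Lambda'_o\approx U:=\Gamma X-\lambda XS.\tag{A14}$$

Since $W^{0\top}U=0$, this gives $W^{0\top}W_o+\Lambda'_o\approx0$. The orthogonality constraints give

$$W^{0\top}W_o+W_o^\top W^0=-(Z_d^\top W_o+W_o^\top Z_d+W_o^\top W_o)_o\approx0.$$

As $\Lambda'_o$ is symmetric, we conclude that $\Lambda'_o\approx0$ and $W_o\approx U$. Finally, $\|U\|_\diamond\le4\lambda\rho$, so

$$\chi\le6\lambda\rho,\qquad\|W_o-U\|_\diamond=o(\lambda\rho).\tag{A15}$$

*Diagonal blocks.* Block $(j,j)$ of the stationarity equation is

$$G_{jj}+(\Gamma G_o)_{jj}+\mathbf 1_{j=0}\lambda^2r(e+e_a)=\Lambda_{jj}W_{jj}+(W_o\Lambda_o)_{jj}+o(\lambda^2r).$$

Note that $(\Gamma U)_{jj}\in\operatorname{span}\{e_a,e_b\}$. By (A15), the following hold up to errors $o(\lambda^2\rho)$:

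$$G_{jj}=\nabla\Psi(W_{jj})+(\Gamma U)_{jj},\qquad(\Gamma G_o)_{jj}=2\lambda^mW_{jj},\qquad(W_o\Lambda_o)_{jj}=\lambda(US)_{jj}.$$

By homogeneity, $\nabla P(\xi_j)$ is $-z_j|W_{jj}|^{-m}$ times the $x$-part of the projection of $\nabla\Psi(W_{jj})$ onto $W_{jj}^\perp$. Apply this projection and expand $\Gamma U-\lambda US=\Gamma^2X-2\lambda\Gamma XS+\lambda^2XS^2$. Since $W_{jj}=e+o(1)$, the result is

$$\nabla P(\xi_j)=\lambda^2\big[2\xi_j+(a_j+2b_{j-1})e_a+(b_j+2a_{j+1})e_b+\mathbf 1_{j=0}re_a\big]+o(\lambda^2\rho).\tag{A16}$$

Let $\bar\xi=\max_j|\xi_j|$. As $z_j-1=O(\rho^2)$, we have $\rho\le2(r+\bar\xi)$, so $|\nabla P(\xi_j)|\le10\lambda^2(r+\bar\xi)$. At a maximizing index, Lemma A6(c) with $A=20$ gives $20\bar\xi^2-Cr^2\le10\bar\xi(r+\bar\xi)$. Hence $\bar\xi\le Cr$, and Lemma A6(d) applies to every $\xi_j$. The inner product of (A16) with $u$ now yields

$$12s_j+\omega(s_j)=8s_j+2s_{j-1}+2s_{j+1}+\mathbf 1_{j=0}+o(1),$$

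which is (A12). □

**Lemma A9.** *Under the hypotheses of Lemma A8, $a_j\ne0$ for every $j$.*

**Proof.** At an index minimizing $s_j$, (A12) gives $\omega(s_j)\ge-o(1)$. Since $|s_j|\le C$ and $\omega<0$ on the negative axis, all $s_j\ge-o(1)$. Let $t=\min\{s_*/2,1/8\}$. At $j=0$, (A12) gives $4s_0+\omega(s_0)\ge1-o(1)$, so $s_0\ge t$. Consequently, the second difference is at most $o(1)$ at every index with $s_j<t$.

Suppose such an index exists, and choose $j$ with $s_{j-1}\ge t>s_j$. Then $2s_j\ge s_{j-1}+s_{j+1}-o(1)$, so $s_j\ge t/3$. Let $c_1=-\max_{[t/3,t]}\omega>0$. By (A12), $s_{j+1}-s_j\le-c_1/2+o(1)$. Inductively, the next $\lceil8/c_1\rceil$ terms stay below $t$ and their increments are at most $-c_1/4$, because only a bounded number of $o(1)$ errors accumulate. The sequence then falls below $-1$, a contradiction. Thus all $s_j\ge t$. □

### Appendix C.3. The Resisting Oracle

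**Proof of Theorem 6.** Fix $\zeta$ small enough for the lemmas above, and define $r$ by $\zeta\lambda^2r=\zeta r^\mu=4\varepsilon$. If $\varepsilon\le c\Delta$ with $c$ small, then $r\le r_0(\zeta)$ and $\lambda^2r\le\zeta\Delta$. Set

$$k=\lfloor pM/12\rfloor\ge c\Delta r^{-(3\mu+1)/2}\ge c\Delta\varepsilon^{-(3\mu+1)/(2\mu)},\qquad n=p(M+3)+p(k+1).$$

Arrange the $x$-coordinates of the blocks, in order, on a cycle of length $p(M+2)$. Let $I_i$ be the set of coordinates within distance $3i$ of the $a$-coordinate of block $0$. Each of the maps $I+\Gamma$ and $\nabla\Psi$ enlarges a support on this cycle by at most one step. Therefore, if the $x$-coordinates of $w$ are supported in $I_{i-1}$, those of $\nabla F(w)$ are supported in $I_i$.

We run the algorithm on $-\frac12\mathcal F(T^\top W)$, where the orthogonal matrix $T$ fixes $W^0$ and is chosen during the run. Choose the column of $T$ indexed by $I_0$ in advance. At call $i$, choose the columns indexed by $I_i\setminus I_{i-1}$ orthonormal, and orthogonal to $W^0$, to the columns already chosen and to all columns of the queries so far. Each answer is then determined by the columns chosen up to that call. After the algorithm stops, choose the remaining columns on the cycle in the same way, orthogonal also to the output, and complete $T$ arbitrarily. The value of $n$ leaves room for these choices.

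Since $6k+1\le(p-1)(M+2)$, some $a$-coordinate lies outside $I_k$. For an output $W$ produced within $k$ calls, the corresponding row of $T^\top W$ is zero. This property is unaffected by signed column permutations. By Lemma A9, a feasible output therefore satisfies

$$\mathcal F(T^\top W)<\mathcal F(W^0)-\zeta\qquad\text{or}\qquad\|\operatorname{grad}\mathcal F(T^\top W)\|_{\rm F}>4\varepsilon.\tag{A17}$$

It remains to obtain a finite data matrix. By homogeneity, $\frac12F(T^\top w)=\frac1m\int|y^\top w|^md\nu(y)$ for a finite measure $\nu$ on the unit sphere. By Carathéodory's theorem, there is a finitely supported positive measure with the same total mass and the same values and gradients at any prescribed finite set of points. Prescribe all columns of the queries and a fine net of the unit sphere. Absorbing the weights into the support points gives a matrix $Y$ on which the algorithm has exactly the same run.

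By equicontinuity, refining the net makes $f$ and $\nabla f$ arbitrarily close, uniformly on $\mathcal S_{n,p}$, to $-\frac12\mathcal F(T^\top\cdot)$ and its gradient. The same holds for single columns on the unit sphere. Lemma A7 and the bound $mF\le1+o(1)$ then give Assumption 1 with $L=1$ and the prescribed $\Delta$. Since $\zeta\ge4\varepsilon$, (A17) shows that the output is not an $\varepsilon$-solution. □
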